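# SVM versus Least Squares SVM with Noisy Labels: A Sharp Threshold for Held-Out Mahalanobis Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Xiong showed that Least Squares SVM (LS-SVM) coincides with the hard margin SVM under the sample Mahalanobis distance whenever the $n$ training points are linearly independent. We study what happens when the metric does not see the whole sample. Suppose that both labels have conditional probability at least $\eta>0$, and that the metric and regularization are chosen from $n-m$ unlabeled training points, where $m\to\infty$. The $d$ features may be dependent. We assume only that their affine functions have kurtosis at most $m^{1-\delta}$.

We prove that LS-SVM can agree with SVM with nonvanishing probability only if its degrees of freedom satisfy
$$\mathrm{df}^2\le(1+o(1))\,\frac{n(d+1)}{4\eta\log m}.$$
Here SVM has either squared slacks, or a hard margin on affinely independent points. For purely random labels and $d/n\to\infty$, every log-concave distribution attains this bound with a suitable metric. Its optimal hard margin threshold is therefore $d=2n\log m$. With regularization and $m=n$, the bound fails at kurtosis $n$.

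## 1 Introduction

Support Vector Machines (SVM) require a quadratic program, while Least Squares SVM (LS-SVM) [12] requires one linear system. It is therefore useful to know when they return the same classifier. Ye and Xiong [13] proved that they do for linearly independent data, provided that SVM uses the Mahalanobis distance of the training sample. Their theorem needs no model for the data. For the Euclidean distance, they needed the sample covariance to be spherical on its range.

The Euclidean question has since been studied under the name *support vector proliferation*. Dimension of order $n\log n$ suffices for isotropic Gaussian features [9] and for independent subgaussian features [6]. Sufficient conditions are also known for bounded orthonormal systems [8]. The closest work to ours is by Ardeshir, Sanford and Hsu [2]. They proved that order $n\log n$ is necessary for independent subgaussian features. They located the threshold at $2n\log n$ for isotropic Gaussians, and gave experimental evidence that this value is universal. These results leave open whether dependent features or a better metric could lower the threshold toward the value $n$ of [13].

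In this paper, we show that for purely random labels they cannot, under a weak moment condition, unless the metric is fitted to nearly all training points. Our main result, Theorem 2.1, covers every metric computed without the labels and without $m\to\infty$ of the points. It allows any positive noise level $\eta$, any covariance, and kurtosis as large as $m^{1-\delta}$. For the hard margin SVM on affinely independent points, it shows that equivalence requires
$$d\ge(4\eta-o(1))\,n\log m .$$
For example, withholding only $\sqrt n$ points from the metric already raises the required dimension to order $n\log n$. The theorem also covers regularized LS-SVM and SVM with squared slacks, in both low and high dimension.

We further show that the constant is exact for every log-concave distribution when $\eta=1/2$ and $d/n\to\infty$. In particular, the $2n\log n$ law holds for all isotropic log-concave features with random labels.

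**Notation** $\|\cdot\|$ denotes the Euclidean or operator norm, $(u,v)=u^Tv$, $\mathbf 1$ is the vector of all ones, and $e_i$ is a coordinate vector. Logarithms are natural. The distribution, $d$ and $m$ may depend on $n$. "With high probability" means with probability tending to one.

### 1.1 An overview of SVM and LS-SVM

The training samples are $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, for $i=1,\dots,n$. A *metric* is a positive definite matrix $M$, which gives the inner product $u^TMv$. For $f(x)=(x,w)+b$ and $C>0$, LS-SVM and SVM minimize, respectively,
$$\sum_i(1-y_if(x_i))^2+C\,w^TM^{-1}w,\qquad \sum_i(1-y_if(x_i))_+^2+C\,w^TM^{-1}w .$$
For $C=0$, they minimize $w^TM^{-1}w$ subject to $y_if(x_i)=1$ and $y_if(x_i)\ge1$, respectively. The second problem is the hard margin SVM.

We call the two methods *equivalent* on a sample if the LS-SVM solution solves the SVM problem. When $C=0$, we include affine independence of the points in this definition. The theorem of [13] gives equivalence for $C=0$ when $M$ is the pseudo-inverse of the sample covariance, extended by the identity on its null space.

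Let $K_{ij}=x_i^TMx_j$ and $\Pi=I-\mathbf 1\mathbf 1^T/n$. The LS-SVM solution is $w=M\sum_i\alpha_ix_i$, where
$$(K+CI)\alpha+b\mathbf 1=y,\qquad(\mathbf 1,\alpha)=0.\tag{1}$$
We use Eq. (1) to define the *fit* to any real vector $y$. Its solution is
$$\alpha=Gy,\qquad G=\big(\Pi(K+CI)\Pi\big)^+ .$$
The matrix $G$ is positive definite on $\mathbf 1^\perp$, so $G_{ii}>0$. The fitted values are $Hy$, where $H=I-CG$ and $0\preceq H\preceq I$. The *degrees of freedom* are
$$\mathrm{df}=\operatorname{tr}H\le\min\{n,d+1\}.$$
In particular, $\mathrm{df}=n$ when $C=0$.

## 2 SVM versus LS-SVM for general distributions

We prove the main result in this section. The idea is to find many nearly orthogonal perturbations of the labels, each of which moves the fit at one training point by 1. We then show that random label noise is likely to contain enough of one such perturbation to destroy the equivalence.

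Define
$$a_{ij}=-G_{ij}/G_{ii}\quad(j\ne i),\qquad a_{ii}=0,\qquad h_i(y)=\sum_j a_{ij}y_j .$$
The first part of the following lemma is the leave-one-out criterion of Hsu, Muthukumar and Xu [6], with a bias and regularization added.

**Lemma 2.1** *Assume that $C>0$ or that the points are affinely independent. Let $B$ be a nonempty set of training indices.*

1. *SVM and LS-SVM are equivalent if and only if $y_ih_i(y)\le1$ for all $i$.*
2. *Let $F$ be the fit to $\xi\in\mathbb R^B$ using only the points in $B$. Extend $\xi$ to $v\in\mathbb R^n$ by setting $v_i=F(x_i)$ for $i\notin B$. Then $v_i=\sum_ja_{ij}v_j$ for all $i\notin B$.*
3. *The matrix $H^B$ of the fit on $B$ satisfies $H^B_{jj}\ge H_{jj}$ for all $j\in B$.*

**Proof** Since $y_i\alpha_i=G_{ii}(1-y_ih_i)$, the condition in part 1 says that $y_i\alpha_i\ge0$ for all $i$. For $C=0$, this is the optimality condition of SVM, whose multipliers are unique by affine independence.

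For $C>0$, the condition says that $y_if(x_i)\le1$ for all $i$. If it holds, the two objectives have the same gradient at $f$. Conversely, suppose that $f$ minimizes both. Differentiating their difference in the direction $f$ gives
$$\sum_i(y_if(x_i)-1)_+\,y_if(x_i)=0,$$
which implies the condition.

For part 2, extend the coefficients of $F$ by zeros. They solve Eq. (1) with right-hand side $v$, so $(Gv)_i=0$ outside $B$.

Part 3 is trivial for $C=0$. For $C>0$,
$$y^TGy=\min_{w,b}\Big\{w^TM^{-1}w+C^{-1}\sum_i(y_i-f(x_i))^2\Big\}.$$
Taking $y=e_j$ shows that deleting other points cannot increase $G_{jj}$. □

The next lemma concerns only the labels. It makes no assumption on the size of the coefficients $a_{ij}$, which is what allows an arbitrary metric. The proof uses a density increment on subcubes, as in [4], and the truncated second moment method of hypothesis testing [7].

**Lemma 2.2** *Fix $\varepsilon,c\in(0,1)$. Let $y$ be uniform on $\{-1,1\}^J$, and let $I\subseteq J$ have $N$ elements. For $i\in I$, let $h_i=a_{i0}+\sum_{j\in J}a_{ij}y_j$ be an arbitrary affine function with $a_{ii}=0$. Define*
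$$\mathcal H=\Big\{v\in\mathbb R^J:\ v_i=\sum_{j\in J}a_{ij}v_j\text{ for all }i\in I\Big\}.$$
*Assume that there are vectors $v^i\in\mathcal H$, $i\in I$, such that $v^i_i=1$ and*
$$\|v^i-e_i\|^2\le(2-\varepsilon)\log N,\qquad\|v^i-e_i\|_\infty\le N^{-c},\qquad|(v^i,v^l)|\le N^{-c}\quad(i\ne l).\tag{2}$$
*Then the event $\mathcal A=\{y_ih_i\le1\text{ for all }i\in I\}$ has probability tending to zero as $N\to\infty$, uniformly over all such systems.*

**Proof** Suppose that $\mathbb P(\mathcal A)\ge p>0$ along a sequence with $N\to\infty$. Constants below may depend on $p,\varepsilon,c$.

*Step 1: fixing a bounded number of labels.* Let $k$ be a large constant, and choose $\tau>0$ with $(1+\tau)^k\le1+2^{-k-1}$. Consider the subcubes obtained by fixing the coordinates in a set $J_0$. Choose one that maximizes
$$(1+\tau)^{-|J_0|}\,\mathbb P(\mathcal A\mid\text{subcube}).$$
Then $|J_0|=O(1)$, and $\mathcal A$ has density $p'\ge p$ in this subcube. Fixing at most $k$ further coordinates gives density at most $(1+2^{-k-1})p'$. The densities of the possible assignments average to $p'$, so each is at least $p'/2$.

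We work in this subcube from now on, and absorb the fixed labels into $a_{i0}$. We claim that there is a constant $c_1>0$ such that every affine function $h$ of the free labels satisfies
$$\mathbb E[1_{\mathcal A}|h|]\ge c_1\|h\|_{L^2}.\tag{3}$$

Normalize $\|h\|_{L^2}=1$. Call the *tail* of $h$ its linear part without the $k$ largest coefficients. Let $\sigma$ be the norm of the tail. Each tail coefficient is at most $k^{-1/2}$ in absolute value.

If $\sigma^2\le p/64$, fix the $k$ leading labels so that their terms have the sign of the constant term. Together with the constant, these terms have absolute value at least $3/4$. The tail exceeds $1/4$ in absolute value with probability at most $p/4$. Hence
$$\mathbb P(\mathcal A,\ |h|\ge1/2)\ge2^{-k}p/4 .$$
If $\sigma^2>p/64$, the Berry–Esseen inequality for the tail gives
$$\mathbb P(|h|\le k^{-1/2})=O(k^{-1/2}/\sigma)\le p/2,$$
once $k$ is large in terms of $p$. Eq. (3) follows in both cases.

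*Step 2: bounding the functions $h_i$.* On $\mathcal A$ we have $|h_i|\le2-y_ih_i$. For $i\in I\setminus J_0$, let
$$\rho_i^2=(\mathbb E[1_{\mathcal A}y_i])^2+\sum_{j\notin J_0\cup\{i\}}(\mathbb E[1_{\mathcal A}y_iy_j])^2 .$$
Eq. (3) and the Cauchy–Schwarz inequality give
$$c_1\|h_i\|_{L^2}\le2+\rho_i\|h_i\|_{L^2}.$$
By Bessel's inequality, $\sum_i\rho_i^2\le2$. Thus $\|h_i\|_{L^2}\le4/c_1$ for all but $O(1)$ indices.

*Step 3: removing the fixed coordinates from $v^i$.* Let $\mathcal H_0\subseteq\mathcal H$ consist of the vectors that vanish on $J_0$. Let $P$ project onto the orthogonal complement of $\mathcal H_0$ in $\mathcal H$. Its rank is $O(1)$. By Eq. (2), the Gram matrix of the $v^i$ has norm $O(N^{1-c})$. Therefore
$$\sum_i\|Pv^i\|^2=O(N^{1-c}),$$
and $\|Pv^i\|\le N^{-c/4}$ for all but $o(N)$ indices.

Let $I'$ be the set of indices that satisfy this bound and the bound of Step 2. Then $|I'|\ge N/2$. For $i\in I'$, replace $v^i$ by $v^i-Pv^i$, rescaled to have $i$-th coordinate 1. For large $N$, Eq. (2) still holds with $\varepsilon/2$ and $c/5$. We write $c$ again for the new exponent. All vectors below are indexed by the free coordinates, and $a_i=(a_{ij})_j$.

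*Step 4: the second moment.* Choose $\beta>0$ with $(1+\beta)^2(2-\varepsilon/2)\le2-4\beta$. For $i\in I'$ and $s=\pm1$, define
$$u^i=e_i+(1+\beta)(v^i-e_i),\qquad\Lambda_i^s=\prod_j(1+su^i_jy_j).$$
The function $\Lambda_i^s$ is the density of the product law with mean $su^i$. Under this law, $y_i=s$. Let
$$Y_i=\frac12\sum_{s=\pm1}\Lambda_i^s\,1\{\Lambda_i^s\le N^{1-\beta}\}\,(sh_i-1).$$
On $\mathcal A$, every $Y_i$ is nonpositive. We show that their average converges to $\beta$.

Since the $v^l$ belong to $\mathcal H$,
$$(a_i,u^i)=1+\beta,\qquad(a_i,u^l)=-\beta a_{il}+O(N^{-c})\quad(l\ne i).\tag{4}$$
For $i\ne l$, the product $\Lambda_i^s\Lambda_l^t$ is $Z$ times the density of a product law with mean $z$, where
$$Z=\prod_j(1+st\,u^i_ju^l_j),\qquad z_j=\frac{su^i_j+tu^l_j}{1+st\,u^i_ju^l_j}.$$
We call this the pair law. Eq. (2) gives
$$Z=1+o(1),\qquad\|z-su^i-tu^l\|=O(N^{-c}).$$
These estimates, and those below, are uniform in $i,l,s,t$.

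We first check that the truncation is negligible. We have
$$\log\Lambda_i^s\le\log2+s(u^i-e_i,y)-\tfrac12\|u^i-e_i\|^2+o(1).$$
Under either the law $\Lambda_i^s$ or the pair law, the linear term has mean $\|u^i-e_i\|^2+o(1)$ and variance at most $2\log N$. Also $\frac12\|u^i-e_i\|^2\le(1-2\beta)\log N$. By Chebyshev's inequality, the event $\Lambda_i^s>N^{1-\beta}$ has probability $o(1)$ under both laws.

By Step 2 and Eq. (4), $h_i$ has bounded mean and bounded coefficient norm under these laws, so its fourth moment is bounded. Removing the truncations therefore changes $\mathbb EY_i$ and $\mathbb EY_iY_l$, $i\ne l$, by $o(1)$.

Eq. (4) now gives $\mathbb EY_i=\beta+o(1)$. Under the pair law,
$$\operatorname{Cov}(h_i,h_l)=\sum_ja_{ij}a_{lj}(1-z_j^2)=(a_i,a_l)+o(1),$$
because the terms $j=i,l$ vanish. The mean of $(sh_i-1)(th_l-1)$ under this law is thus
$$(\beta+sa_{i0}-st\beta a_{il})(\beta+ta_{l0}-st\beta a_{li})+st(a_i,a_l)+o(1).$$
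Averaging over $s$ and $t$ gives
$$\mathbb EY_iY_l=\beta^2+\beta^2a_{il}a_{li}+o(1).$$
Finally, $\sum_{i,l\in I'}|a_{il}a_{li}|=O(N)$ by Step 2, and the truncation gives $\mathbb EY_i^2=O(N^{1-\beta})$. Hence the average of the $Y_i$ converges to $\beta$ in $L^2$. This contradicts $\mathbb P(\mathcal A)\ge p$. □

We say that $x$ has *kurtosis at most $\kappa$* if it has finite fourth moments and
$$\mathbb Ef(x)^4\le\kappa\,(\mathbb Ef(x)^2)^2\quad\text{for every affine }f.\tag{5}$$
This condition is invariant under affine changes of the features. We can now state the main result.

**Theorem 2.1** *Fix $\eta\in(0,1/2]$ and $\varepsilon,\delta\in(0,1)$. Let $m\le n$ with $m\to\infty$. Assume that:*

1. *the samples are independent and identically distributed, with $\eta\le\mathbb P(y=1\mid x)\le1-\eta$;*
2. *$x$ has kurtosis at most $m^{1-\delta}$;*
3. *the metric $M$ and the parameter $C\ge0$ are measurable functions of $x_1,\dots,x_{n-m}$, which may also depend on the distribution.*

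*Then*
$$\mathbb P\left(\text{SVM and LS-SVM are equivalent, and }\ \mathrm{df}^2\ge(1+\varepsilon)\frac{n(d+1)}{4\eta\log m}\right)\to0.\tag{6}$$

**Proof** Write $D=d+1$, $L=\log m$, $q=2\eta$ and $\kappa=m^{1-\delta}$. Let $\mu$ be the law of $x$. Fix $\beta\in(0,\delta/4)$ sufficiently small in terms of $\varepsilon$.

Since $\mathrm{df}\le D$, we may assume that $D\ge n/(2qL)$. Define
$$\nu=\sqrt{\frac{(1+\varepsilon)qnD}{2L}}\ \ge\ \frac n{2L}.$$
The inequality in Eq. (6) says that $q\cdot\mathrm{df}\ge\nu$.

*Step 1: splitting the sample.* The labels can be generated as follows. Put each index in a set $J$ with probability $q$, independently of the points and of the other indices. Give the indices in $J$ independent fair signs. Give each other index the label 1 with probability $(\mathbb P(y=1\mid x_i)-\eta)/(1-q)$.

Let $R$ consist of the members of $J$ among the last $\lfloor m^{1-\beta}\rfloor$ indices, and let $B$ be its complement. Given $J$ and the points in $B$, both $M$ and $C$ are fixed, and the points in $R$ are independent with law $\mu$.

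Define
$$\lambda(x)=\sup\{f(x)^2:\ f\text{ affine},\ \mathbb E_\mu f^2\le1\}.$$
Expanding in an orthonormal basis shows that $\mathbb E_\mu\lambda\le D$. Let $J_1=\{j\in J\cap B:\lambda(x_j)\le DL^2\}$.

The following four statements hold with high probability, by Markov's and Chebyshev's inequalities:

- At most $n/L^{3/2}=o(\nu)$ indices have $\lambda(x_j)>DL^2$.
- $\sum_{j\in J_1}\lambda(x_j)\le(1+\beta)qnD$.
- $|R|\ge qm^{1-\beta}/2$.
- If $q\cdot\mathrm{df}\ge\nu$, then $\sum_{j\in J}H_{jj}\ge(1-\beta)\nu$.

The last statement uses the independence of $J$ and $H$. Also $|R|=o(\nu)$. By part 3 of Lemma 2.1, it therefore suffices to condition on $J$ and on points in $B$ for which the fit on $B$ is defined, the second and third statements hold, and
$$\sum_{j\in J_1}H^B_{jj}\ge(1-2\beta)\nu.\tag{7}$$
We show that the conditional probability of equivalence tends to zero uniformly.

*Step 2: the fit responds to many directions of noise.* For $\xi\in\mathbb R^{J_1}$, let $F_\xi$ be the fit on $B$ to $\xi$ extended by zeros. Take a singular value decomposition of the map $\xi\mapsto F_\xi\in L^2(\mu)$. It gives an orthonormal basis $(g_k)$ of $\mathbb R^{J_1}$ and singular values $\gamma_1\ge\gamma_2\ge\cdots$. For $\gamma_k>0$, the affine functions $\phi_k=F_{g_k}/\gamma_k$ are orthonormal, so $\sum_k\phi_k(x)^2\le\lambda(x)$. If $\gamma_k=0$, then $F_{g_k}$ vanishes at the points of $J_1$, since $\lambda$ is finite there.

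Let $r=\lceil\beta\nu\rceil$. From Eq. (7) and $H^B\preceq I$,
$$(1-4\beta)\nu\le\sum_{k>r}g_k^TH^Bg_k=\sum_{k>r}\sum_{j\in J_1}g_{kj}F_{g_k}(x_j)\le\Big(\sum_{k>r}\gamma_k^2\Big)^{1/2}\Big(\sum_{j\in J_1}\lambda(x_j)\Big)^{1/2}.$$
For small $\beta$, it follows that
$$\sum_{k>r}\gamma_k^2\ge V:=\frac{1+\varepsilon/2}{2L}.$$
Hence $\sum_k\min\{\gamma_k^2,V/r\}\ge V$. Indeed, if $\gamma_r^2\ge V/r$, the first $r$ terms suffice, and otherwise the remaining terms do. We can thus choose weights $p_k\ge0$ with
$$\sum_kp_k=1,\qquad p_k\le\min\{\gamma_k^2/V,\ 1/r\}.\tag{8}$$
Below, sums run over the indices with $p_k>0$.

*Step 3: a perturbation for each test point.* Define
$$s(x)=\sum_kp_k\phi_k(x)^2,\qquad\xi_x=\frac1{s(x)}\sum_k\frac{p_k\phi_k(x)}{\gamma_k}\,g_k,$$
whenever $s(x)>0$. Write $F_x$ for $F_{\xi_x}$. By Eq. (8),
$$F_x(x)=1,\qquad\|\xi_x\|^2\le\frac1{Vs(x)},\qquad\|F_x\|_{L^2(\mu)}^2\le\frac1{r\,s(x)}.\tag{9}$$

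We have $\mathbb E_\mu s=1$. Minkowski's inequality and Eq. (5) give $\mathbb E_\mu s^2\le\kappa$. Therefore
$$\mathbb E_\mu\big[s\cdot1\{1-\beta\le s\le2\kappa/\beta\}\big]\ge\beta/2 .$$
This range is covered by $O(L)$ dyadic intervals. So there is an $A\in[1-\beta,2\kappa/\beta]$ for which the set $\mathcal G=\{A\le s\le2A\}$ satisfies
$$\mu(\mathcal G)\ge c_2/(AL),\tag{10}$$
where $c_2>0$ is a constant.

The vector $s(x)\xi_x$ is an affine function of $x$. Its second moment matrix has eigenvalues $p_k^2/\gamma_k^2$. By Eq. (8), this matrix has trace at most $1/V$ and norm at most $1/(Vr)$. Its squared Frobenius norm is thus at most $1/(V^2r)$.

Let $x,x'$ be independent draws from $\mu$ conditioned on $\mathcal G$. Recall that $1/r=O(L/n)$. Applying Eq. (5) to each coordinate of $s(x)\xi_x$ gives
$$\mathbb E\sum_j(\xi_x)_j^4\le\frac{\kappa}{V^2rA^4\mu(\mathcal G)}=O(\kappa L^4/n).\tag{11}$$
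Independence gives
$$\mathbb E(\xi_x,\xi_{x'})^2\le\frac1{V^2rA^4\mu(\mathcal G)^2}=O(L^5/n).\tag{12}$$

*Step 4: applying Lemma 2.2.* Let $I_0=\{i\in R:x_i\in\mathcal G\}$. For $i\in I_0$, consider the three sums
$$\sum_{l\in R\setminus\{i\}}F_{x_i}(x_l)^2,\qquad\sum_j(\xi_{x_i})_j^4,\qquad\sum_{l\in I_0\setminus\{i\}}(\xi_{x_i},\xi_{x_l})^2 .$$
By Eqs. (9), (11) and (12), each has mean $O(m^{-\beta}L^5)$ given $i\in I_0$. Let $I\subseteq I_0$ contain the indices for which all three are at most $m^{-\beta/2}$.

The size of $I_0$ is binomial, with mean tending to infinity. Markov's inequality and Eq. (10) show that, with high probability,
$$N:=|I|\ge\tfrac12|R|\,\mu(\mathcal G)\ge m^{1-2\beta}/A.\tag{13}$$
In particular $N\to\infty$, since $A=O(m^{1-\delta})$.

For $i\in I$, let $v^i\in\mathbb R^J$ equal $\xi_{x_i}$ on $J_1$, equal $F_{x_i}(x_l)$ at $l\in R$, and vanish elsewhere. Then $v^i_i=1$, and
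$$\|v^i-e_i\|_\infty\le m^{-\beta/8},\qquad|(v^i,v^l)|\le4m^{-\beta/4}\quad(i\ne l),\qquad\|v^i-e_i\|^2\le\frac{2L}{(1+\varepsilon/2)A}+1 .$$
If $A>m^\beta$, the last expression is bounded. If $A\le m^\beta$, Eq. (13) gives $\log N\ge(1-3\beta)L$, while $A\ge1-\beta$. For small $\beta$, the last expression is therefore at most $(2-\varepsilon')\log N$ in both cases, with a fixed $\varepsilon'>0$. Since $N\le m$, Eq. (2) holds.

Condition also on the points in $R$ and on the labels outside $J$. If $C=0$ and the points are affinely dependent, there is no equivalence by definition. Otherwise, part 2 of Lemma 2.1 shows that $v^i\in\mathcal H$, with the labels outside $J$ absorbed into $a_{i0}$. The labels in $J$ are still independent fair signs. Lemma 2.2 and part 1 of Lemma 2.1 complete the proof. □

Taking $C=0$, so that $\mathrm{df}=n$, gives the hard margin statement.

**Corollary 2.1** *Under the assumptions of Theorem 2.1, let $C=0$ and $d\le(1-\varepsilon)\,4\eta\,n\log m$. Then the probability that the points are affinely independent and the hard margin SVM equals LS-SVM tends to zero.*

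## 3 SVM versus LS-SVM for log-concave distributions

We show in this section that the constant in Theorem 2.1 is attained for $\eta=1/2$. We use three known facts about independent isotropic log-concave vectors $x_1,\dots,x_n\in\mathbb R^d$. Here $c_3,c_4$ are positive absolute constants and $X=[x_1,\dots,x_n]$.

- **(a)** $\mathbb P(|(u,x_1)|\ge t)\le c_4e^{-c_3t}$ for every unit vector $u$ and $t>0$ [3]. In particular, the kurtosis is bounded by an absolute constant.
- **(b)** $\mathbb P(|\,\|x_1\|-\sqrt d\,|\ge t\sqrt d)\le c_4e^{-c_3t^3\sqrt d}$ for $0<t\le1$ [5].
- **(c)** If $n\to\infty$ and $d/n\to\infty$, then $\|X^TX/d-I\|\to0$ in probability. This is the restricted isometry bound of [1] with sparsity $n$, combined with (b).

**Theorem 3.1** *Let $x$ be log-concave with nonsingular covariance, and let the labels be independent fair signs. Fix $\varepsilon\in(0,1)$, and assume that $m\le n$, $m\to\infty$ and $d/n\to\infty$. There is a metric, depending only on the distribution and on $x_1,\dots,x_{n-m}$, with the following properties for every deterministic sequence $C\ge0$. With high probability,*
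$$\mathrm{df}=1+(1+o(1))\frac{nd}{d+C}.$$
*Moreover, SVM and LS-SVM are equivalent with high probability whenever*
$$\Big(\frac{nd}{d+C}\Big)^2\le(1-\varepsilon)\frac{nd}{2\log m}.\tag{14}$$
*For $m=n$, the metric is the inverse of the population covariance.*

**Proof** After an affine change of variables, we may assume that $x$ is isotropic. The points are then linearly independent almost surely.

If $m\ge n^{1-\varepsilon/4}$, let $B$ be empty. Otherwise let $B=\{1,\dots,n-m\}$. Let $X_B$ contain the points in $B$, and let $P_\perp$ project onto the orthogonal complement of their span. Choose
$$M=(X_BX_B^T/d+P_\perp)^{-1}.$$
Then $K_{BB}=dI$. By (c), $\|M-I\|\to0$ and $\|K/d-I\|\to0$ in probability. The formula for $\mathrm{df}$ follows from $H=I-CG$.

Let $E=(K-dI)/(d+C)$ and $W=(d+C)G$. Then $\|E\|=o(1)$, $\|W\|=1+o(1)$ and $W=\Pi-WE\Pi$. It follows that
$$\|We_i-e_i\|\le(1+o(1))\|Ee_i\|+2/\sqrt n .$$
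Hence the vectors $a_i=(a_{ij})_j$ satisfy
$$\|a_i\|\le(1+o(1))\|Ee_i\|+3/\sqrt n.\tag{15}$$

First consider $i\notin B$. By (b), with high probability $\|x_i\|^2=d(1+O(1/\log n))$ for all $i$. Since $X_B^TM=(X_B^TX_B/d)^{-1}X_B^T$,
$$\sum_{j\ne i}K_{ij}^2\le(1+o(1))\sum_{j\in B}(x_i,x_j)^2+\sum_{j\notin B\cup\{i\}}(Mx_i,x_j)^2 .$$
In the first sum, condition on $x_i$ and divide by $\|x_i\|^2$. In the second, condition on $x_i$ and $X_B$ and divide by $\|Mx_i\|^2$. Each becomes a sum of independent variables with mean one and, by (a), bounded fourth moment. It exceeds its mean by $n/\log n$ with probability $O(n^{-2}\log^4n)$. A union bound gives
$$\sum_{j\ne i}K_{ij}^2\le(1+o(1))\,nd\qquad\text{for all }i\notin B .$$

The same estimate shows that the projection of $x_i$ onto the span of $X_B$ has squared norm $O(n)$. Thus $|K_{ii}-d|=O(d/\log n)+o(n)$. Eqs. (14) and (15) now give, with high probability,
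$$\|a_i\|^2\le\frac{1-\varepsilon/2}{2\log m}\qquad\text{for all }i\notin B.\tag{16}$$

Next consider $i\in B$, so that $m<n^{1-\varepsilon/4}$. By (a), with high probability $K_{ij}^2=O(d\log^2n)$ for all $i\in B$ and $j\notin B$. Since $K_{BB}=dI$, Eq. (15) gives
$$\|a_i\|^2\le n^{-\varepsilon/5}\qquad\text{for all }i\in B.\tag{17}$$

Given the points, Hoeffding's inequality bounds $\mathbb P(y_ih_i>1)$ by $\exp(-1/(2\|a_i\|^2))$. At most $m^{1/(1-\varepsilon/4)}$ indices lie outside $B$. By Eqs. (16) and (17), the sum of these probabilities is at most
$$m^{1/(1-\varepsilon/4)-1/(1-\varepsilon/2)}+n\exp(-n^{\varepsilon/5}/2)=o(1).$$
Part 1 of Lemma 2.1 completes the proof. □

Combining the two theorems determines the best possible hard margin threshold.

**Corollary 3.1** *Let $x$ be log-concave with nonsingular covariance, let the labels be independent fair signs, and let $C=0$, $d\ge n$ and $m\to\infty$. Consider metrics chosen from the distribution and $x_1,\dots,x_{n-m}$.*

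1. *If $d\le(2-\varepsilon)n\log m$, the probability of equivalence tends to zero for every such metric.*
2. *If $d\ge(2+\varepsilon)n\log m$, it tends to one for some such metric.*

*In particular, for isotropic log-concave features under the Euclidean distance, the threshold is $2n\log n$.*

## 4 Examples and discussions

**Polynomial kernels.** Polynomials of degree at most $k$ in Gaussian or uniform Boolean variables satisfy Eq. (5) with $\kappa=9^k$ [11]. For these inputs, Theorem 2.1 covers every kernel whose features are polynomials of degree at most $(1-\delta)\log_9m$. Here $d$ is the number of features, and their weights are arbitrary. Such features are in general dependent.

**Low-dimensional data.** Suppose that $d<n$ and that $C>0$ is small enough for $\mathrm{df}=(1-o(1))d$. Theorem 2.1 then rules out equivalence once $d\ge(1+\varepsilon)n/(4\eta\log m)$. Under its assumptions, the two methods can therefore agree in the range
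$$\frac{(1+\varepsilon)\,n}{4\eta\log m}\le d\le(1-\varepsilon)\,4\eta\,n\log m$$
only if regularization removes a constant fraction of the degrees of freedom. When $d$ is proportional to $n$, it must reduce them to $O(n/\sqrt{\log m})$.

**The moment condition.** The exponent $1-\delta$ cannot be replaced by 1. Let $m=d=n$, let $x$ be uniform on $\{e_1,\dots,e_n\}$, and take $M=I$ and $C=1$. The kurtosis is $n$.

With $t_k=f(e_k)$, the penalty is $\sum_k(t_k-b)^2$. Clipping $b$ and all $t_k$ to $[-1,1]$ does not increase the LS-SVM objective, so its unique minimizer has $|t_k|\le1$. The two methods are thus equivalent for every labeling. However, $\mathrm{df}$ is at least half the number of distinct training points, which gives $\mathrm{df}\ge n/4$ with high probability. So Eq. (6) fails. We do not know whether the moment condition is needed when $C=0$.

**The size of the noise.** For $C=0$ and $\eta=1/2$, Step 2 in the proof of Theorem 2.1 says that fitting the noise creates prediction variance at least about $n/d$. Muthukumar et al. [10] proved a mean square bound of this kind for interpolation with whitened features. Theorem 2.1 adds that this noise reaches its Gaussian extreme value at some training point with high probability, whatever admissible metric is used.

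## 5 Conclusions

With noisy labels and kurtosis at most $m^{1-\delta}$, a metric chosen without the labels and without $m\to\infty$ training points can make SVM and LS-SVM agree only when $\mathrm{df}^2\le(1+o(1))n(d+1)/(4\eta\log m)$. For random labels and $d/n\to\infty$, every log-concave distribution attains this limit. In this setting, the dimension $n$ in the theorem of Ye and Xiong depends on fitting the metric to all but a bounded number of the training points.

The results concern exact equality of the decision functions, and do not compare test errors. The lower bound does not cover noiseless labels, metrics or parameters selected using the labels, or the soft margin SVM with linear slacks. Its optimal constant for $\eta<1/2$ remains open.
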